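# The Price of the Mirror: A Perimeter Law for Transport Bounds with Competing Arms and Distinct Outcome Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp covariate-assisted bounds on cross-world causal quantities are conditional optimal transport (OT) values. Mirror relaxation approximates them by giving each arm its own copy of the covariates and charging $\eta$ times the squared distances between the copies. Gaussian examples suggest that this loses an amount of order $1/\eta$. We show that the order depends on the types of the outcome spaces. For arms with finitely many outcomes, the loss is $c\,\eta^{-2/3}+o(\eta^{-2/3})$. The constant $c$ is a weighted area of the surface across which the optimal conditional dual solution jumps. The result covers any cost, any number of arms, any covariate dimension and competition for units, and it needs no margin condition. It uses four derivatives of the outcome probabilities, which is optimal: with $s<4$ derivatives the sharp worst-case order is $\eta^{-s/(s+2)}$. For real outcomes of mixed type under quadratic cost, the slow rate requires two discrete arms.

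## 1 Introduction

Quantities such as the probability of harm depend on the joint law of potential outcomes, which no experiment reveals. Their sharp bounds are OT values, and conditioning on covariates tightens them (Ji et al., 2023). Exact conditioning is difficult for continuous covariates. Lin et al. (2025) therefore replace it by a quadratic penalty between mirror covariates. The paper *Partial Identification via Optimal Transport under Complex Constraints on Treatments and Potential Outcome Measures*, cited below as [S], extends this relaxation to arms that compete for units and have different outcome spaces. Its case study has a binary arm, a count arm and a continuous arm.

This setting raises a question: **how does the loss from relaxation depend on the outcome types and on the competition?** Appendix K.6 of [S] takes the loss to be $O(1/\eta)$, without proof, and bases a tuning rule on it. That is the order in the Gaussian example of Lin et al. (2025, Example 1). Convergence without a rate is known in considerable generality (Carlier et al., 2010; Chemseddine et al., 2024; Lin et al., 2025). The quantitative results we know in the literature concern smooth densities on a torus (Bonnotte, 2013) or Gaussian laws (Baptista et al., 2024). They do not cover discrete outcomes or freely chosen mirror marginals.

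Two obstacles arise. With discrete outcomes, the conditional dual potentials jump as the covariates vary, so they cannot be Taylor expanded. Even for smooth data the jump set can be singular or have infinitely many components. With competition, the optimizer may also reassign units between arms at arbitrarily fine scales.

We overcome both and obtain three results. (i) We determine the worst-case order of the loss over Hölder classes (Theorem 1). (ii) We compute the leading term as a surface integral and identify the effect of competition on it (Theorem 2). (iii) For mixed outcome types, we show which arms contribute to that integral (Theorem 3).

Several ideas are borrowed. The linearization of quadratic transport is classical (Benamou & Brenier, 2000; Otto & Villani, 2000). Gluing one-dimensional profiles along an interface comes from the theory of phase transitions (Modica, 1987). Perimeter terms also arise in adversarial classification (Bungert et al., 2021), and Jeon (2026) uses certificates that depend on a normal coordinate to study minibatch transport. Our derivative-adapted length scale follows Fefferman & Phong (1978). Related estimates without nondegeneracy, for roots of smooth functions, appear in Ghisi & Gobbino (2011).

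## 2 Preliminaries

The arms are $a=0,\dots,K$. The covariate law is $P_X=f\mathbf 1_\Omega\,dx$, where $\Omega\subset\mathbb R^d$ is bounded and open, and $f$ is continuous on $\mathbb R^d$ and positive on $\Omega$. Except in Theorem 3, arm $a$ has its own finite outcome space $\mathcal Y_a$. The cost $L:\prod_a\mathcal Y_a\to\mathbb R$ is arbitrary and absorbs any embeddings.

The outcome kernel $p(x)=(p_a(y\mid x))_{a,y}$ is defined on $\mathbb R^d$. We write $C^s$ for the Hölder class, with $C^k$ meaning $C^{k-1,1}$ at integers. The symbol $\mathcal H^{d-1}$ denotes surface measure, which is counting measure when $d=1$.

### 2.1 The conditional bound

Write $\langle\phi,p\rangle=\sum_{a,y}\phi_a(y)p_a(y)$ and fix reference outcomes $y_a^\circ$. Let $\mathcal V$ be the finite vertex set of the pointed polyhedron
$$\Big\{\phi:\ \sum_a\phi_a(y_a)\le L(y)\ \ \forall y,\qquad \phi_a(y_a^\circ)=0\ \ \forall a\ge1\Big\}.$$
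Put $\Psi(\cdot)=\max_{v\in\mathcal V}\langle v,\cdot\rangle$. By linear programming duality, the least expected cost over couplings of the outcome laws at $x$ is
$$G(x)=\Psi(p(x)).$$

### 2.2 Mirror relaxation with competing arms

Fix exposure shares $\rho_a>0$ with $\rho=\sum_a\rho_a\le1$. A *design* is a family $u_a\ge0$ with $\sum_au_a\le1$ and $\int u_a\,dP_X=\rho_a$. A joint law $\pi$ is *feasible* for $u$ if, for every $a$,
$$(X^{(a)},Y(a))\sim\rho_a^{-1}u_a(x)\,p_a(y\mid x)\,P_X(dx).$$
This is the conditional mirroring of [S], normalized as in its Remarks 1 and 4. For a set $\Gamma$ of designs, define
$$\Theta(\eta)=\inf_{u\in\Gamma}\ \inf_{\pi}\ \mathbb E_\pi\big[L+\eta\Delta_{\rm multi}\big],\qquad \Delta_{\rm multi}=\sum_{a<a'}|X^{(a)}-X^{(a')}|^2 .$$

Exact matching of the mirrors forces $u_a=\rho_aw$ for a common $w$. The unrelaxed value is therefore
$$\Theta(\infty)=\min\Big\{\int Gw\,dP_X:\ 0\le w\le\tfrac1\rho,\ \int w\,dP_X=1\Big\}=q-\frac1\rho\int(q-G)_+\,dP_X,\tag{1}$$
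where $P_X(G<q)\le\rho\le P_X(G\le q)$. Fix a minimizer $w^*$. It equals $1/\rho$ a.e. on $\{G<q\}$.

We allow **any** $\Gamma$ that contains the design $u_a=\rho_aw^*$. Taking all designs gives full competition. Taking $\rho=1$ and $\Gamma=\{u_a\equiv\rho_a\}$ gives the ordinary mirror relaxation. When $\rho=1$ we choose $q>\max_{\bar\Omega}G$, and $\Theta(\infty)$ is the sharp conditional bound.

Our object is the gap $\Theta(\infty)-\Theta(\eta)$.

## 3 Our Framework

**The wall.** Define the regret of a vertex, the difference between two vertices, and the optimal vertices by
$$R_v=G-\langle v,p\rangle,\qquad \tau_{vv'}=\langle v-v',p\rangle,\qquad \mathcal V(x)=\{v:R_v(x)=0\}.$$
Let $\mathcal F(x)$ be the convex hull of $\mathcal V(x)$, and put $\Psi_x(\cdot)=\max_{v\in\mathcal V(x)}\langle v,\cdot\rangle$. The *wall* is
$$S=\{x:b(x)>0\},\qquad b(x)=\max_{v,v'\in\mathcal V(x)}|\nabla\tau_{vv'}(x)|.$$
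It is exactly the set where $G$ is not differentiable. For $x\in S$, take the first pair attaining $b(x)$ in a fixed ordering. Set $n=\nabla\tau_{vv'}/b$, the normal of the hypersurface $\{\tau_{vv'}=0\}$ at $x$, and $\dot p=\partial_np(x)$.

**Its tension.** Let $Q_x(\phi)=\sum_a\operatorname{Var}\big(\phi_a(Y(a))\mid X=x\big)$. For $x\in S$, define
$$\gamma(x)=\inf_\varphi\mathcal I_x(\varphi),\qquad \mathcal I_x(\varphi)=\int_{\mathbb R}\Big[\Psi_x(z\dot p)-\langle\varphi(z),z\dot p\rangle+Q_x(\varphi'(z))\Big]dz.\tag{2}$$
The infimum runs over $H^1_{\rm loc}$ paths $\varphi:\mathbb R\to\mathcal F(x)$ that are constant near $\pm\infty$. Such a path switches dual solutions across the wall. Switching slowly incurs regret, and switching quickly incurs variance.

**Proposition 1** (Tension). *If $x\in S$ and $p(x)>0$, then $0<\gamma(x)\le Cb(x)^{1/3}$. If $\mathcal V(x)=\{v,v'\}$, then*
$$\gamma(x)=\tfrac3{10}\,\big(3\,Q_x(v-v')\big)^{2/3}\,|\nabla\tau_{vv'}(x)|^{1/3}.\tag{3}$$

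Ties among more than two vertices occur in ordinary models. In a proportional-odds model, all cumulative probabilities of two arms cross together where the treatment effect changes sign. Formula (2) covers such cases.

## 4 Theoretical Result

### 4.1 The worst-case gap

**Theorem 1** (Sharp Hölder rates). *Let $0<s\le4$ and $\|p\|_{C^s}\le\Lambda$. For $\eta\ge1$,*
$$0\le\Theta(\infty)-\Theta(\eta)\le C\eta^{-s/(s+2)},$$
*where $C$ depends on $p$ only through $\Lambda$.*

*The exponent is optimal already for two binary arms, uniform covariates and the ordinary relaxation. For large $\eta$, the largest gap over a fixed $C^s$ ball is at least $c\eta^{-s/(s+2)}$. Moreover, one fixed positive $C^s$ kernel has gap at least $c\eta^{-s/(s+2)}(\log\eta)^{-2}$ for all large $\eta$.*

### 4.2 The perimeter law

The population selected in (1) lies between $O_-=\Omega\cap\{G<q\}$ and $O_+=\bar\Omega\cap\{G\le q\}$. Put
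$$c_\pm=\frac{1}{\rho\,(4(K+1))^{2/3}}\int_{S\cap O_\pm}\gamma f\,d\mathcal H^{d-1}.$$

**Theorem 2** (Perimeter law). *Let $p\in C^4$ be positive. Then $c_+<\infty$, and*
$$c_-\le\liminf_{\eta\to\infty}\eta^{2/3}\big(\Theta(\infty)-\Theta(\eta)\big)\le\limsup_{\eta\to\infty}\eta^{2/3}\big(\Theta(\infty)-\Theta(\eta)\big)\le c_+.$$
*Suppose the wall does not run along the edge of the selected population, that is, $\mathcal H^{d-1}(S\cap(O_+\setminus O_-))=0$. Then $c_-=c_+=:c$ and*
$$\Theta(\infty)-\Theta(\eta)=c\,\eta^{-2/3}+o(\eta^{-2/3}).\tag{4}$$
*Here $c>0$ if and only if $\mathcal H^{d-1}(S\cap O_-)>0$.*

There is no margin, transversality or uniqueness assumption. Vertices may tie on sets of positive volume, and the wall may have infinite area. By Theorem 1, the class $C^4$ cannot be replaced by any $C^s$ with $s<4$.

Competition enters in two ways. It restricts the wall to the selected population, and it multiplies the integral by $1/\rho$. The freedom to give different arms different covariate laws has no effect at leading order.

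### 4.3 Arms of different types

Now let the outcomes be real, with $L=\sum_{a<a'}(y_a-y_{a'})^2$. Call an arm *discrete* if it has finitely many outcomes and a positive $C^4$ kernel. Call it *continuous* if its conditional distribution function $F_a(y\mid x)$ is jointly Lipschitz, and its conditional quantile function is bounded and jointly Lipschitz. As before, $G(x)$ is the conditional OT value of all the arms.

**Theorem 3** (Two discrete arms are needed). *Suppose every arm is discrete or continuous.*

*(i) If at most one arm is discrete, the gap is $O(1/\eta)$.*

*(ii) In general, Theorem 2 holds with $S$ and $\gamma$ computed from the discrete arms alone, while $G,q,\rho,K$ refer to all arms. The wall consists of the points where $F_a(y\mid\cdot)-F_{a'}(y'\mid\cdot)$ vanishes with nonzero gradient, for some atoms $y,y'$ of two different discrete arms.*

### 4.4 The outcome part of the objective

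Lin et al. (2025) and Algorithm 2 of [S] report only $\mathbb E_\pi L$.

**Corollary 1.** *Suppose (4) holds and $\pi_\eta$ is optimal up to $o(\eta^{-2/3})$. Then*
$$\eta\,\mathbb E_{\pi_\eta}\Delta_{\rm multi}=\big(\tfrac23c+o(1)\big)\eta^{-2/3},\qquad \Theta(\infty)-\mathbb E_{\pi_\eta}L=\big(\tfrac53c+o(1)\big)\eta^{-2/3}.$$
*Consequently $\mathbb E_{\pi_\eta}\big[L+\tfrac52\eta\Delta_{\rm multi}\big]=\Theta(\infty)+o(\eta^{-2/3})$.*

The last expression removes the leading bias without locating the wall. It is not guaranteed to remain a lower bound.

## 5 Examples

In both examples $K=1$, the outcomes are binary, and $r_a(x)=\Pr(Y(a)=1\mid x)$. We assume $\mathcal H^{d-1}(S\cap\partial\Omega)=0$.

*Example (Probability of harm).* Let $\rho=1$ and $L=\mathbf 1\{y_0=1,y_1=0\}$, so $G=(r_0-r_1)_+$. On the wall, $v-v'$ is $(y_0,-y_1)$ up to constants. Hence
$$c=\frac3{10}\Big(\frac34\Big)^{2/3}\int_{\Omega\cap\{r_0=r_1\}}\big(r_0(1-r_0)\big)^{2/3}\,|\nabla(r_1-r_0)|^{1/3}f\,d\mathcal H^{d-1}.$$
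For $X$ uniform on $(-1,1)$, $r_0=\frac12$ and $r_1=\frac12+\frac x4$, this gives
$$\Theta(\eta)=\frac1{16}\Big[1-\frac35\Big(\frac3{4\eta}\Big)^{2/3}\Big]+o(\eta^{-2/3}).$$
So the $O(1/\eta)$ order fails in a linear probability model. The choice $\eta=N^{1/4}$ suggested in [S] leaves a population bias of order $N^{-1/6}$. Making this bias $o(N^{-1/2})$ requires $\eta\gg N^{3/4}$.

*Example (Scarce capacity).* Let $L=|y_1-y_0|$, so $G=|r_1-r_0|$. If $P_X(r_0=r_1)<\rho$, then $q>0$ and the whole wall is selected. The constant $c$ is then exactly $1/\rho$ times its value at full capacity.

## 6 Conclusion and Discussion

With discrete arms, the leading loss of the mirror relaxation comes from a layer of width $\eta^{-1/3}$ around the wall. Smoothness beyond four derivatives does not remove it. Our results concern population values, so choosing $\eta$ from data also requires a bound on the sampling error. We have not treated continuous outcomes under nonsmooth costs, or continuous arms with vector-valued embeddings.

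## A Two Comparison Lemmas

Throughout the appendices,
$$\lambda=(K+1)\eta,\qquad t=\frac1{4\lambda},\qquad \varepsilon=t^{1/3}.$$
Let $\bar X$ be the mean of the mirrors and $D^2=\sum_a|X^{(a)}-\bar X|^2$. Then $\eta\Delta_{\rm multi}=\lambda D^2$. For any design, $\bar w=\rho^{-1}\sum_au_a$ is feasible in (1).

A *weight field* $\alpha$ maps $\mathbb R^d$ to probability vectors on $\mathcal V$. It determines
$$\phi=\sum_v\alpha_vv,\qquad \Phi=\langle\phi,p\rangle=G-\sum_v\alpha_vR_v,$$
$$\psi_a(x,y)=\phi_a(x,y)-\sum_{y'}\phi_a(x,y')p_a(y'\mid x)+\frac{\rho_a}\rho\Phi(x).$$

**Lemma A.1** (Certificate). *Suppose $\|\nabla_x^2\psi_a\|_{\rm op}\le2\kappa\lambda$ for all $a$, where $0<\kappa<\frac12$. For every design and every feasible $\pi$,*
$$\mathbb E[L+\lambda D^2]\ge\int\Phi\bar w\,dP_X-\frac t{1-2\kappa}\sum_a\mathbb E|\nabla\psi_a(X^{(a)},Y(a))|^2+\kappa\lambda\,\mathbb ED^2.$$

*Proof.* We have $L(y)\ge\sum_a\phi_a(\bar X,y_a)=\sum_a\psi_a(\bar X,y_a)$. Expand the $a$-th term around $X^{(a)}$. With $h=\bar X-X^{(a)}$, the remainder is at least $-\kappa\lambda|h|^2$, and
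$$\nabla\psi_a\cdot h+(1-2\kappa)\lambda|h|^2\ge-\frac t{1-2\kappa}|\nabla\psi_a|^2.$$
Conditional mirroring gives $\mathbb E\psi_a(X^{(a)},Y(a))=\rho^{-1}\int\Phi u_a\,dP_X$. Sum over $a$. ∎

**Lemma A.2** (Flux). *Put $\mu=w^*f\mathbf 1_\Omega\,p$. Let $J_{a,y}$ be bounded, compactly supported vector fields with bounded distributional divergence. Suppose $\sum_yJ_{a,y}=0$ for each $a$, and $\nu=\mu-\operatorname{div}J\ge0$. Then, with $0/0=0$,*
$$\Theta(\infty)-\Theta(\eta)\ge\int\big[\Psi(\mu)-\Psi(\nu)\big]dx-\lambda\sum_{a,y}\int\frac{|J_{a,y}|^2}{\min(\mu_{a,y},\nu_{a,y})}\,dx.$$

*Proof.* We use the Benamou–Brenier inequality (Ambrosio et al., 2008, Theorem 8.3.1). A weakly continuous solution of $\partial_r\mu_r+\operatorname{div}(\mathbf v_r\mu_r)=0$ satisfies $W_2^2(\mu_0,\mu_1)\le\int_0^1\!\int|\mathbf v_r|^2d\mu_r\,dr$. Apply it to the linear interpolation of $\mu_{a,y}$ and $\nu_{a,y}$. This gives a plan between them of cost at most $\int|J_{a,y}|^2/\min(\mu_{a,y},\nu_{a,y})$.

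For each $a$, $\sum_y\nu_{a,y}$ is the density of $w^*P_X$. Draw $X^\circ\sim w^*P_X$, and draw the outcomes from an optimal coupling of the normalized vectors $\nu_a(X^\circ)$. Given $X^\circ$ and $Y(a)=y$, draw $X^{(a)}$ from the plan above.

The result is feasible for $u_a=\rho_aw^*$. It has $\mathbb EL=\int\Psi(\nu)$ and $D^2\le\sum_a|X^{(a)}-X^\circ|^2$. Finally, $\Theta(\infty)=\int\Psi(\mu)$. ∎

Taking $J=0$ shows that the gap is nonnegative.

## B Smoothing the Optimal Vertex without a Margin

Write $T^r=\{x:\operatorname{dist}(x,T)<r\}$. We say that functions $\mathcal E_t\ge0$, $0<t\le1$, are *controlled* by a locally finite measure $\sigma$ if, for every compact $Z$ and closed $T$,
$$\int_Z\mathcal E_t\le C_Z\,\varepsilon^2,\tag{5}$$
$$\limsup_{M\to\infty}\ \limsup_{t\to0}\ \varepsilon^{-2}\int_{Z\setminus T^{M\varepsilon}}\mathcal E_t\le C\sigma(Z\setminus T).\tag{6}$$
Here $C$ is independent of $Z$ and $T$.

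**Lemma B.1.** *Let $\tau\in C^4(\mathbb R^d)$. There are Lipschitz functions $\theta_t:\mathbb R^d\to[0,1]$ with $|\nabla\theta_t|\le C/\varepsilon$, and with $\theta_t=\mathbf 1_{\tau>0}$ where $|\tau|\ge C\varepsilon$, such that*
$$\mathcal E_t^\tau=|\tau|\,|\theta_t-\mathbf 1_{\tau>0}|+t|\nabla\theta_t|^2$$
*is controlled by $\sigma_\tau=|\nabla\tau|^{1/3}\mathcal H^{d-1}|_{\{\tau=0\}}$. The constants depend on $\tau$ only through a bound on $\|\tau\|_{C^4}$.*

*Proof.* After dividing $\tau$ by a constant, all its directional derivatives of orders $0,\dots,4$ are bounded by $1$.

**Step 1 (A local length scale).** By polarization, there is a finite set $\mathcal N$ of unit vectors with $\|\nabla^j\tau\|\le C\max_{e\in\mathcal N}|\partial_e^j\tau|$ for $j=1,2,3$. Put
$$m_e=\max\Big\{t^{-1/6},\ \max_{1\le j\le3}\big(|\partial_e^j\tau|/t\big)^{1/(j+2)}\Big\},\qquad m=\max_{e\in\mathcal N}m_e\le\frac1\varepsilon.$$
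Then $\|\nabla^j\tau\|\le Ctm^{j+2}$ for $1\le j\le4$. The function $m$ is Lipschitz, and differentiating an active branch gives $|\nabla m|\le Cm^2$ a.e.

Let $\theta_t$ be $\frac12+\tau/(2tm^2)$, truncated to $[0,1]$. Then $|\nabla\theta_t|\le Cm$. Its gradient vanishes a.e. on $\{\tau=0\}$ and on $\{|\tau|\ge tm^2\}$. This proves the pointwise claims, and also
$$\varepsilon^{-2}\mathcal E_t^\tau\le C\varepsilon\sum_{e\in\mathcal N}m_e^2\,\mathbf 1\{0<|\tau|<tm_e^2\}\quad\text{a.e.}\tag{7}$$
Each summand involves only one direction, so it can be estimated line by line.

**Step 2 (Decomposing a line).** Let $g$ be the restriction of $\tau$ to a line parallel to $e$. We use $Z,T$ also for their traces on this line. Set $m_j=(|g^{(j)}|/t)^{1/(j+2)}$ for $0\le j\le3$, and $m_4=t^{-1/6}$. Then $m_e=\max_{1\le j\le4}m_j$, and the set in (7) is $B=\{0<m_0<m_e\}$.

The function $H=\max_{0\le j\le3}|g^{(j)}|^{1/(4-j)}$ is at most $1$. Differentiating an active branch shows that it is $1$-Lipschitz. By Vitali's lemma, $Z\cap\{H>0\}$ is covered by countably many closed intervals $I$ with the following properties. The centre $z_I$ lies in $Z$, the radius is $H_I/8$ with $H_I=H(z_I)>0$, and the concentric fifths are disjoint.

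These intervals do not depend on $t$. They have bounded overlap, because $H\asymp H_I$ on $I$. Also $\sum_IH_I\le C(1+\operatorname{diam}Z)$.

Let $k\le3$ attain the maximum defining $H(z_I)$. On $I$,
$$|g^{(j)}|\le(\tfrac98H_I)^{4-j}\quad(0\le j\le4),\qquad |g^{(k)}|\ge\tfrac12H_I^{4-k}.\tag{8}$$
By Rolle's theorem $g$ has at most three zeros in $I$. Hence
$$\sum_{z\in Z:\ g(z)=0}|g'(z)|^{1/3}\le C\sum_IH_I.\tag{9}$$

**Step 3 (One interval).** Put $\omega=H_It^{-1/6}$. By (8), $m_j\le Ct^{-1/6}\omega^{(4-j)/(j+2)}$ on $I$, with a matching lower bound for $j=k$. The exponent decreases strictly in $j$. So there is an absolute $\omega_0\geq1$ such that $\omega>\omega_0$ implies $m_k>m_j$ on $I$ for every $j>k$.

Suppose $\omega>\omega_0$. If $k=0$, then $B\cap I$ is empty. Otherwise $m_e=\max_{1\le j\le k}m_j$ on $I$, and for $\ell>0$,
$$B\cap I\cap\{\ell<m_e\le2\ell\}\subset\bigcup_{j=1}^k\big\{z\in I:\ |g|<4t\ell^2,\ |g^{(j)}|>t\ell^{j+2}\big\}.$$
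The set $I\cap\{|g^{(j)}|>t\ell^{j+2}\}$ lies in boundedly many intervals on which $|g^{(j)}|\ge ct\ell^{j+2}$. For $j<k$ this follows from Rolle's theorem, and for $j=k$ from (8).

We now use the sublevel estimate (Carbery et al., 1999). If $|g^{(j)}|\ge A$ on an interval, then $\{|g|\le\delta\}$ has length at most $C_j(\delta/A)^{1/j}$ in that interval. Thus the displayed set has length at most $C/\ell$. Summing over dyadic $\ell$ gives
$$\int_Em_e^2\le C\sup_Em_e\qquad\text{for every Borel }E\subset B\cap I.\tag{10}$$
Since $\sup_Im_e\le Ct^{-1/6}\omega=CH_I/\varepsilon$, we obtain
$$\varepsilon\int_{B\cap I}m_e^2\le CH_I.\tag{11}$$
If $\omega\le\omega_0$, then $m_e^2\le C/\varepsilon$ on $I$, and (11) holds directly.

**Step 4 (Summation).** Sum (11) over $I$ and integrate over the lines that meet $Z$. With (7), this proves (5).

For a Borel set $A$, the area formula shows that the integral over lines of $\sum_{z\in A:\,g(z)=0}|g'(z)|^{1/3}$ equals
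$$\int_{A\cap\{\tau=0,\ \nabla\tau\ne0\}}\frac{|\partial_e\tau|^{4/3}}{|\nabla\tau|}\,d\mathcal H^{d-1}.\tag{12}$$
The sum of (12) over $e\in\mathcal N$ is comparable to $\sigma_\tau(A)$. By (9), $\sigma_\tau$ is locally finite.

**Step 5 (Localization).** Fix a line, an interval $I$ and $M$. Put $E_t=(B\cap I\cap Z)\setminus T^{M\varepsilon}$. For small $t$, (10) applies.

Suppose $z_t\in E_t$ converges to $z$ along a sequence $t\to0$. Then $z\in I\cap Z$, $g(z)=0$ and $\varepsilon m_e(z_t)\to|g'(z)|^{1/3}$. If also $z\in T$ and $g'(z)\ne0$, then
$$(1-o(1))\,M\varepsilon|g'(z)|\le|g(z_t)|<tm_e(z_t)^2=(1+o(1))\,\varepsilon|g'(z)|^{2/3}.$$
In that case $|g'(z)|^{1/3}\le1/M$. Therefore
$$\limsup_{t\to0}\ \varepsilon\int_{E_t}m_e^2\le C\sum_{z\in I\cap Z:\ g(z)=0}|g'(z)|^{1/3}\,\mathbf 1\big\{z\notin T\ \text{ or }\ |g'(z)|^{1/3}\le1/M\big\}.$$
By (11), the reverse Fatou lemma lets us sum over $I$ and integrate over lines. Now let $M\to\infty$, using (9) for domination, and apply (12). This proves (6). ∎

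Call weight fields $\alpha_t$ *admissible* if $|\nabla\alpha_t|\le C/\varepsilon$, and $\alpha_{t,v}=0$ wherever $R_v>C\varepsilon$, with $C$ independent of $t$.

**Lemma B.2.** *Let $p$ be any $C^4$ map, not necessarily probability valued. There are admissible fields $\alpha^0_t$ such that*
$$\mathcal E_t^0=\sum_v\alpha^0_{t,v}R_v+t|\nabla\alpha_t^0|^2$$
*is controlled by $\sigma=b^{1/3}\mathcal H^{d-1}|_S$. The constants depend on $p$ only through a bound on $\|p\|_{C^4}$.*

*Proof.* Order $\mathcal V$ and run a knockout tournament, in which the current champion meets the next vertex. At $x$, vertex $v$ beats a later vertex $v'$ with the probability $\theta_t(x)$ that Lemma B.1 assigns to $\tau_{vv'}$. The matches are independent. Let $\alpha^0_t(x)$ be the law of the final champion. It is a fixed polynomial in the winning probabilities.

By induction over the matches, the champion's regret is at most the sum of $|\tau_{vv'}|$ over matches won by the worse vertex. No such upset occurs when $|\tau_{vv'}|\ge C_1\varepsilon$.

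Fix $x$ and sort the values $\langle v,p(x)\rangle$ in decreasing order. Let $\mathcal U$ contain the vertices before the first drop larger than $2C_1\varepsilon$, or all vertices if there is no such drop. Members of $\mathcal U$ have $R_v(x)\le C_2\varepsilon$. Near $x$ they surely beat all other vertices, so the champion is that of the tournament restricted to $\mathcal U$. This proves admissibility, and gives
$$\mathcal E_t^0\le C\sum_{v<v'}\mathcal E_t^{\tau_{vv'}}\,\mathbf 1\{R_v\le C_2\varepsilon\}\quad\text{a.e.}$$

Estimate (5) follows, and $\sigma\le\sum_{v<v'}\sigma_{\tau_{vv'}}$ is locally finite. For (6), apply Lemma B.1 on $Z\cap\{R_v\le\delta\}$ and let $\delta\downarrow0$. On $\{R_v=0\}$ we have $\sigma_{\tau_{vv'}}\le\sigma$. ∎

## C The Proof of Proposition 1

**Step 1 (Bounds).** Write $\mathcal F=\mathcal F(x)$ and $\ell=\langle\cdot,\dot p\rangle$. The oscillation of $\ell$ on $\mathcal F$ is $b$. Moving linearly from a minimizer of $\ell$ to a maximizer over $|z|\le b^{-1/3}$ gives $\gamma\le Cb^{1/3}$.

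The form $Q_x$ vanishes only on armwise constants. Two points of $\mathcal F$ that differ by armwise constants are equal, by the normalization and because $\langle\cdot,p(x)\rangle$ is constant on $\mathcal F$. So $Q_x$ is positive definite on the directions of $\mathcal F$.

If $\gamma=0$, a minimizing sequence would have a subsequence converging on $[-1,1]$ to a constant. That constant would both minimize and maximize $\ell$, contradicting $b>0$.

**Step 2 (Two vertices).** Put $V=Q_x(v-v')$ and $\varphi=v'+\theta(v-v')$, where $\ell(v)>\ell(v')$. Then
$$\mathcal I_x=\int\big[bz_+-bz\theta+V\theta'^2\big]\,dz.$$
Let $z_0=(3V/b)^{1/3}$. Take $\theta=\frac12+\frac34(z/z_0)-\frac14(z/z_0)^3$ on $[-z_0,z_0]$, extended by $0$ and $1$. This function is continuously differentiable.

By convexity, any competitor $\tilde\theta$ increases $\mathcal I_x$ by at least $\int(-bz-2V\theta'')(\tilde\theta-\theta)$. The integrand vanishes for $|z|<z_0$ and is nonnegative elsewhere. So $\theta$ is optimal, and
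$$\gamma=\frac{bz_0^2}{10}+\frac{3V}{5z_0}=\frac3{10}bz_0^2.$$
This is (3). ∎

Theorem 2 also needs a dual description of $\gamma$.

**Lemma C.1.** *For smooth, compactly supported $j=(j_{a,y}(z))$ with $\sum_yj_{a,y}=0$ for each $a$, put*
$$\mathcal I_x^*(j)=\int\Big[\Psi_x(z\dot p)-\Psi_x(z\dot p-j')-\frac14\sum_{a,y}\frac{j_{a,y}^2}{p_a(y\mid x)}\Big]dz.$$
*Then $\sup_j\mathcal I_x^*(j)=\gamma(x)$.*

*Proof.* Let $\gamma_M\le\gamma$ be the infimum of the integral in (2) restricted to $(-M,M)$, over $H^1$ paths with free endpoints. For measurable $\varphi:(-M,M)\to\mathcal F$ and $j$ supported in $(-M,M)$, consider
$$\int_{-M}^M\Big[\Psi_x(z\dot p)-\langle\varphi,z\dot p-j'\rangle-\frac14\sum_{a,y}\frac{j_{a,y}^2}{p_a(y\mid x)}\Big]dz.$$
Its minimum over $\varphi$ is $\mathcal I_x^*(j)$.

On vectors that sum to zero in each arm, the last quadratic form has convex conjugate $Q_x$. So, by Step 1, the supremum over $j$ is the restricted integral (2) if $\varphi\in H^1$, and $+\infty$ otherwise.

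The paths form a weakly compact convex subset of $L^2$. The expression is weakly continuous and affine in $\varphi$, and continuous and concave in $j$. Sion's minimax theorem gives $\sup_j\mathcal I_x^*(j)=\gamma_M$ over these $j$.

It remains to show that $\gamma_M\to\gamma$. Take a path of cost at most $\gamma_M+1/M$. At some $z_+\in[M/2,M]$ it satisfies $\max_{\mathcal F}\ell-\ell(\varphi(z_+))=O(M^{-2})$. Since $\mathcal F$ is a polytope, $\varphi(z_+)$ is within $O(M^{-2})$ of a maximizer of $\ell$. Join it linearly to that maximizer over $[z_+,z_++1]$, and keep it constant afterwards. Do the same on the left with a minimizer. The added cost is $O(1/M)$. ∎

## D The Proof of Theorem 1

We first record a mollification identity. Let $\alpha^r$ be the convolution of $\alpha$ with a smooth, even probability kernel supported in the ball of radius $r$. For $\chi\in C_c^\infty$,
$$\int\chi\sum_v(\alpha_v^r-\alpha_v)R_v=-\int\big\langle\phi,(\chi p)^r-\chi p\big\rangle=O\big(r^2\|\chi p\|_{C^2}\big).\tag{13}$$

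**Step 1 (Smoothing the kernel).** The gap is at most $2\max|L|$, so we may assume that $t$ is small. Put $h=t^{1/(s+2)}$. Convolve $p$ at scale $h$ with a smooth, compactly supported kernel of unit mass whose moments of orders $1,2,3$ vanish. Then mix with the uniform outcome laws, with weight $Ch^s$, to restore nonnegativity.

This changes $p$ uniformly by $O(h^s)$, and hence changes $\Theta(\infty)$ by $O(h^s)$. It also changes $\Theta(\eta)$ by $O(h^s)$, because each outcome can be redrawn by maximal coupling with the mirrors held fixed. The lower bound in Step 2 holds for all designs. We may therefore assume
$$\|p\|_{C^1}\le Ch^{-1},\qquad\|p\|_{C^2}\le Ch^{-2},\qquad\|p\|_{C^4}\le Ch^{s-4}.$$

**Step 2 (Upper bound on the gap).** Apply Lemma B.2 to $h^{4-s}p$, with parameter $h^6$ in place of $t$. Multiply (5) by $h^{s-4}$. On a large fixed ball, the resulting field satisfies
$$\int\Big[\sum_v\alpha_vR_v+t|\nabla\alpha|^2\Big]\le Ch^s.$$
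Mollify at scale $r=C_0\sqrt t$. By Jensen's inequality and (13) with $\chi\ge\mathbf 1_\Omega$, the same bound holds for $\alpha^r$ on $\Omega$. Here we use $t/h^2=h^s$.

For the field $\alpha^r$,
$$\|\nabla^2\psi_a\|\le C(r^{-2}+h^{-2}),\qquad|\nabla\psi_a|^2\le C(|\nabla\alpha^r|^2+h^{-2}).$$
The first bound is at most $\lambda/2$ if $C_0$ is large and $t$ is small. Apply Lemma A.1 with $\kappa=\frac14$. Each mirror has density at most $\sup_\Omega f/\rho_a$, so $\Theta(\eta)\ge\Theta(\infty)-Ch^s$.

**Step 3 (Optimality).** Take $\Omega=(0,1)^d$, $f=1$ and $L=|y_1-y_0|$. Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $|\zeta'|\le\frac14$.

Given disjoint cells in $(0,1)$, define $k(x_1)=h^{s+1}\zeta((x_1-x_0)/h)$ on each cell $(x_0,x_0+h)$, and $k=0$ elsewhere. The $C^s$ norm of $k'$ is bounded independently of the cells. Set
$$p_0(1\mid x)=\tfrac12,\qquad p_1(1\mid x)=\tfrac12+k'(x_1),$$
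so that $G=|k'|$.

Suppose the cells of length $h$ have total length $\ell$. On the part of $\Omega$ above them, use $J_{1,1}=-J_{1,0}=k(x_1)e_1$, and set all other fluxes to zero. This makes the two outcome laws equal there. Lemma A.2 gives
$$\Theta(\infty)-\Theta(\eta)\ge\ell\,\big(ch^s-C\eta h^{2s+2}\big).$$
Choose the largest $h=2^{-n}$ with $C\eta h^{s+2}\le c/2$. Tiling $(0,1)$ by such cells proves the first claim. For the second, use $\lfloor2^n/n^2\rfloor$ cells of length $2^{-n}$ simultaneously for every $n\ge4$. Then $\ell\asymp(\log\eta)^{-2}$. ∎

## E The Proof of Theorem 2

Lemma B.2 and Proposition 1 give $c_+<\infty$. Recall that $\varepsilon^2=(4(K+1)\eta)^{-2/3}$.

**Step 0 (Patches).** A *patch* is a compact set $T_i\subset S$ on which both $\mathcal V(x)$ and the pair defining $n(x)$ are constant. It lies in a regular level surface of one $\tau_{vv'}$. Near it we use coordinates
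$$x=\xi+\varepsilon z\,n(\xi),\qquad dx=\varepsilon\,\mathcal J\,dz\,d\mathcal H^{d-1}(\xi),$$
where $\xi$ is on that surface. For bounded $z$ we have $\mathcal J=1+O(\varepsilon)$.

Nonoptimal vertices have regret bounded below on a patch. Thus, for all sufficiently small $\zeta$, uniformly in $\xi\in T_i$,
$$\Psi(p(\xi)+\zeta)=G(\xi)+\Psi_\xi(\zeta).\tag{14}$$

Suppose a bounded Borel part of $S$ is partitioned into countably many Borel classes. Since $\sigma$ is finite on it, inner regularity provides finitely many disjoint patches, each inside one class, that miss at most $\delta$ of its $\sigma$-mass.

**Step 1 (Lower bound on the gap).** Fix $\delta>0$. The supremum in Lemma C.1 can be taken over one countable family of functions $j$. Partition $S\cap O_-$ by the first $j$ with
$$\mathcal I_\xi^*(j)\ge\gamma(\xi)-\delta b(\xi)^{1/3},$$
and choose patches as in Step 0. Let $j^i$ be the function attached to $T_i$. For $\xi\in T_i$ define
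$$J(x)=\varepsilon^2\frac{f(\xi)}{\rho\,\mathcal J}\,j^i(z)\,n(\xi),$$
and set $J=0$ elsewhere. For small $\varepsilon$ the supports are disjoint and lie in $O_-$, where $w^*=1/\rho$.

Integration by parts along each normal line gives, in distributions,
$$\operatorname{div}J=\varepsilon\frac{f(\xi)}{\rho\,\mathcal J}\,(j^i)'(z).$$
No regularity in $\xi$ is needed for this. Uniformly on the supports,
$$\mu=\frac{f(x)}\rho\big[p(\xi)+\varepsilon z\dot p+o(\varepsilon)\big],\qquad \nu=\frac{f(x)}\rho\big[p(\xi)+\varepsilon\big(z\dot p-(j^i)'\big)+o(\varepsilon)\big].$$
In particular $\nu\ge0$. Lemma A.2, identity (14) and $\lambda=1/(4\varepsilon^3)$ now yield
$$\liminf_{t\to0}\ \varepsilon^{-2}\big(\Theta(\infty)-\Theta(\eta)\big)\ge\frac1\rho\sum_i\int_{T_i}\mathcal I_\xi^*(j^i)f\,d\mathcal H^{d-1}.$$
Letting $\delta\downarrow0$ proves the bound by $c_-$.

**Step 2 (A nearly optimal weight field).** Define
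$$\mathcal E_t(\alpha)=\sum_v\alpha_vR_v+t\sum_{l=1}^dQ_x(\partial_l\phi).$$
Fix $0\le\chi\in C_c^\infty$ with support $Z$, and fix $\delta>0$. We construct admissible fields satisfying
$$\limsup_{t\to0}\ \varepsilon^{-2}\int\chi\,\mathcal E_t(\alpha_t)\le\int_S\chi\gamma\,d\mathcal H^{d-1}+C_\chi\delta.\tag{15}$$

Consider piecewise linear profiles of probability vectors on $\mathcal V$, with rational nodes and values, that are constant near $\pm\infty$. There are countably many. Those supported on $\mathcal V(\xi)$ suffice in (2). To see this, interpolate a given path and approximate its nodal weights without changing their supports. In particular, $\gamma$ is Borel.

Partition $S\cap Z$ by the first such profile with $\mathcal I_\xi\le\gamma(\xi)+\delta b(\xi)^{1/3}$. Choose patches $T_i$, with profiles $\hat\alpha^i$, whose union $T$ satisfies $\sigma(Z\setminus T)\le\delta$. Take $M$ beyond all nodes of these profiles. On $T_i^{2M\varepsilon}$ put
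$$\alpha_t=\beta\,\hat\alpha^i(z)+(1-\beta)\,\alpha_t^0,\qquad \beta=\min\Big\{1,\ 2-\frac{\operatorname{dist}(x,T_i)}{M\varepsilon}\Big\}.$$
Elsewhere put $\alpha_t=\alpha_t^0$, the field of Lemma B.2.

These fields are admissible, because $\hat\alpha^i$ uses only vertices that are optimal on $T_i$. Hence $\mathcal E_t(\alpha_t)=O(\varepsilon)$. We estimate four regions.

- *The core, where $\xi\in T_i$ and $|z|<M$.* By (14), $\mathcal E_t(\alpha_t)$ is $\varepsilon$ times the integrand in (2), up to $O(\varepsilon^2)$.
- *The collar, where $\xi\in T_i$ and $M\le|z|<2M$.* The profile is constant here. Since $\mathcal I_\xi<\infty$, its integrand in (2) vanishes. Thus $\mathcal E_t(\alpha_t)\le C\mathcal E_t^0+C\varepsilon/M^2+O(\varepsilon^2)$, with $C$ independent of $M$ and the patches. The collar lies outside $T^{M\varepsilon}$.
- *The rest of $T_i^{2M\varepsilon}$.* Here $0<\operatorname{dist}(\xi,T_i)\le4M\varepsilon$. These sets of foot points decrease to the empty set, so the region has volume $o(\varepsilon)$. It contributes $o(\varepsilon^2)$.
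- *The complement of $T^{2M\varepsilon}$.* Here $\mathcal E_t(\alpha_t)\le C\mathcal E_t^0$.

The left side of (15) is therefore at most
$$\int_T\chi\,(\gamma+\delta b^{1/3})\,d\mathcal H^{d-1}+C_\chi\Big[\frac{\mathcal H^{d-1}(T)}M+\limsup_{t\to0}\varepsilon^{-2}\int_{Z\setminus T^{M\varepsilon}}\mathcal E_t^0\Big].$$
By (6), a sufficiently large $M$ gives (15).

**Step 3 (Mollification).** Replace $\alpha_t$ by $\alpha_t^r$, with $r=\varepsilon^{6/5}$. The fields remain admissible. By (13), the regret part of the integral in (15) changes by $O(r^2)$. The coefficients of $\chi(x)Q_x$ are Lipschitz, so Jensen's inequality shows that the gradient part increases by at most $O(rt\varepsilon^{-2})$. Both errors are $o(\varepsilon^2)$, so (15) still holds.

We now have $|\nabla^2\alpha_t|=O(\varepsilon^{-11/5})=o(\lambda)$. Hence Lemma A.1 applies for every fixed $\kappa$ once $t$ is small.

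**Step 4 (Uniformity over designs).** Admissibility gives
$$\nabla\Phi=-\sum_vR_v\nabla\alpha_{t,v}+\langle\phi,\nabla p\rangle=O(1).$$
So $\nabla\psi_a$ is the conditionally centred version of $\nabla\phi_a$, plus a bounded term independent of $y$. Therefore
$$t\,\mathbb E|\nabla\psi_a|^2=\mathbb E\,W_a(X^{(a)})+O(t),\qquad W_a(x)=t\sum_l\operatorname{Var}\big(\partial_l\phi_a(x,Y(a))\mid X=x\big).$$
The function $W_a$ has Lipschitz constant $O(t\,\varepsilon^{-1}\varepsilon^{-11/5})=O(\varepsilon^{-1/5})$. The measure $\bar wP_X$ is a mixture of the mirror laws, so
$$\mathbb E\,W_a(X^{(a)})\le\int W_a\bar w\,dP_X+C\varepsilon^{-1/5}\,\mathbb ED.$$
The last term of Lemma A.1 absorbs this error, since
$$\kappa\lambda D^2-C_\kappa\varepsilon^{-1/5}D\ge-C'_\kappa\varepsilon^{13/5}.\tag{16}$$
Put $\mathcal E=\mathcal E_t(\alpha_t)/(1-2\kappa)$. Uniformly over designs and feasible laws, we obtain
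$$\mathbb E[L+\lambda D^2]\ge\int(G-\mathcal E)\bar w\,dP_X-o(\varepsilon^2).$$

**Step 5 (Upper bound on the gap).** We have $0\le\bar w\le1/\rho$, $\int\bar w\,dP_X=1$ and $0\le\mathcal E\le C\varepsilon$. By (1),
$$\int(G-\mathcal E)\bar w\,dP_X\ge q-\frac1\rho\int(q-G+\mathcal E)_+\,dP_X\ge\Theta(\infty)-\frac1\rho\int_{\Omega\cap\{G\le q+C\varepsilon\}}\mathcal Ef\,dx.$$
Choose $\chi$ in Step 2 with $\chi>f$ on the compact set $O_+$. For small $\varepsilon$, we then have $\chi\ge f$ on the last domain of integration. By (15),
$$\limsup_{t\to0}\ \varepsilon^{-2}\big(\Theta(\infty)-\Theta(\eta)\big)\le\frac1{\rho(1-2\kappa)}\Big[\int_S\chi\gamma\,d\mathcal H^{d-1}+C_\chi\delta\Big].$$
Let $\delta,\kappa\downarrow0$, and then $\chi\downarrow f\mathbf 1_{O_+}$. This proves the bound by $c_+$. The criterion for $c>0$ holds because $\gamma f>0$ on $S\cap O_-$. ∎

## F The Proof of Theorem 3

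Write $L=L_{\rm d}+L_{\rm c}$, where $L_{\rm d}$ collects the pairs of discrete arms. The comonotone coupling is optimal for every pair at once. So the conditional values split in the same way: $G=G_{\rm d}+G_{\rm c}$.

**Step 1 (Pairs containing a continuous arm).** Let $a'$ be continuous and $a$ be any other arm. Let all outcomes lie in $[-y_{\max},y_{\max}]$, and extend $F_{a'}^{-1}$ continuously to $[0,1]$. Define
$$U(x,y)=\int_0^yF_{a'}^{-1}\big(F_a(r\mid x)\mid x\big)\,dr,\qquad U^*(x,y')=\max_{|y|\le y_{\max}}\big(yy'-U(x,y)\big).$$
Both functions are jointly Lipschitz on the outcome range, and $U$ is convex in $y$. We have
$$(y-y')^2\ge\big(y^2-2U(x,y)\big)+\big(y'^2-2U^*(x,y')\big).$$
Equality holds under the comonotone coupling at $x$, because there $y'\in\partial_yU(x,y)$.

Summing over these pairs gives Lipschitz functions $\zeta_a$ with $\sum_a\zeta_a(x,y_a)\le L_{\rm c}(y)$. Their conditional means are Lipschitz in $x$ and sum to $G_{\rm c}$. Evaluate the inequality at $\bar X$, and move each covariate argument to $X^{(a)}$ at a cost of $O(D)$. Take expectations and compare mirror laws as in Step 4 of Appendix E. This gives
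$$\mathbb EL_{\rm c}\ge\int G_{\rm c}\bar w\,dP_X-C\,\mathbb ED.\tag{17}$$

If at most one arm is discrete, then $L=L_{\rm c}$. Since $\lambda D^2-CD\ge-C^2t$, part (i) follows.

**Step 2 (Upper bound on the gap).** Apply Steps 2–4 of Appendix E to $L_{\rm d}$, treating each continuous arm as having a single outcome. Add (17), whose error is absorbed in (16). Step 5 then applies with $G=G_{\rm d}+G_{\rm c}$.

**Step 3 (Lower bound on the gap).** Use the flux from Step 1 of Appendix E on the discrete arms. In Lemma A.2, couple all outcomes comonotonically given $X^\circ$, and give each continuous arm the mirror $X^\circ$. The only new changes in cost come from pairs with $a$ discrete and $a'$ continuous.

Suppose arm $a$ has ordered atoms $y_i$ with cumulative probabilities $c_i$. The conditional cost of such a pair is
$$\sum_i\int_{c_{i-1}}^{c_i}\big(y_i-F_{a'}^{-1}(r\mid x)\big)^2dr.$$
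Its gradient in the probabilities is Lipschitz, jointly in the probabilities and $x$. The change in expected cost is therefore the integral of a Lipschitz function against $\operatorname{div}J$, plus $O(\int|\operatorname{div}J|^2)$. After integration by parts, this is
$$O\Big(\int|J|+\int|\operatorname{div}J|^2\Big)=O(\varepsilon^3),$$
which is negligible.

**Step 4 (The wall).** Let $F_{a,i}$ be the distribution function of a discrete arm at its $i$-th atom, excluding the last atom. Let $\delta_{a,i}>0$ be the distance to the next atom. Expanding each outcome in threshold indicators gives
$$G_{\rm d}=(\text{affine in }p)+\sum_{a<a'}\sum_{i,i'}\delta_{a,i}\,\delta_{a',i'}\,|F_{a,i}-F_{a',i'}|,$$
where the sum is over discrete arms. All coefficients are positive, so the kinks cannot cancel. Thus $G_{\rm d}$ fails to be differentiable exactly at the stated crossings. ∎

## G The Proof of Corollary 1

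Use $\pi_\eta$ as a competitor at penalty $(1+\delta)\eta$, where $0<|\delta|<1$. This gives
$$\Theta((1+\delta)\eta)-\Theta(\eta)\le\delta\eta\,\mathbb E_{\pi_\eta}\Delta_{\rm multi}+o(\eta^{-2/3}).$$
By (4), the left side is $c\big(1-(1+\delta)^{-2/3}\big)\eta^{-2/3}+o(\eta^{-2/3})$. Divide by $\delta\eta^{-2/3}$, let $\eta\to\infty$, and then let $\delta\to0$ from each side. We obtain $\eta^{5/3}\,\mathbb E_{\pi_\eta}\Delta_{\rm multi}\to\frac23c$.

The other claims follow from $\mathbb E_{\pi_\eta}L=\Theta(\eta)-\eta\,\mathbb E_{\pi_\eta}\Delta_{\rm multi}+o(\eta^{-2/3})$. ∎
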